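\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tz}{\theta^{\circ}}

\begin{document}

\title{\bf Exact Local Minimax Risk for the Complier Average Causal Effect with Nonignorable Missing Outcomes in Polynomial Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a randomized trial with two-sided noncompliance, a comparison of the compliance groups can identify the complier average causal effect although response depends on the outcome. Chen, Ding, Geng and Zhou gave a condition for this in exponential families, and showed that it fails for polynomial families of degree $K>3$. We determine how well the effect can be estimated on both sides of this limit. We consider polynomial families on the real line with tail exponent $\gamma$, and response probabilities that are unspecified apart from a known lower bound $\exp\{-\kappa(1+|y|)^\beta\}$. Let $m$ be the least degree of a nonzero polynomial with mean zero in all the groups that share the response probability of a complier group. With $N$ subjects, the local minimax risk has order $N^{-1/2}$ if $m>K$. If $\beta<m\le K$, it is asymptotically an explicit constant times $(\log N)^{-(m-\beta)/\gamma}$. When response depends on the outcome alone and $K\ge4$, almost every parameter has $m=4$ and a positive constant. We also find the exact cost of not knowing whether the mechanism is latent ignorable or outcome-dependent. For generic heteroskedastic normal outcomes and response probabilities bounded below, each assumption gives the rate $N^{-1/2}$, but their union gives $(\log N)^{-1/2}$. Finally, in any exponential family of dimension at least four that meets a rank condition, no estimator converges faster than $1/\log N$ under every fixed distribution.

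\bigskip
\noindent{\bfseries Key Words:} Instrumental variable; Minimax lower bound; Missing not at random; Noncompliance; Orthogonal polynomial; Principal stratification.
\end{abstract}

\section{Introduction}

When subjects in a randomized trial do not follow their assignment, a standard target is the complier average causal effect ($CACE$) of \citet{Angrist1996}. If outcomes are also missing, inference needs an assumption about who responds. Such assumptions are usually compared by asking whether they identify $CACE$. We compare them by the smallest error that any estimator can achieve.

\citet{Frangakis1999} identified $CACE$ under the latent ignorable (LI) mechanism, in which response depends on assignment and compliance status only, and \citet{Malley2005} developed likelihood methods for it. \citet{Chen2009} and \citet{Imai2009} allowed response to depend on a discrete outcome. \citet{Chen2014} treated continuous outcomes under this outcome-dependent nonignorable (ODN) mechanism. As in \citet{Tang2003}, the response probability cancels from the density ratios between groups. For an exponential family of dimension $K$ these ratios give $3(K+1)$ equations in $4K$ unknowns, so the method stops at $K=3$. Their Appendix~A gives the polynomial families with $K>3$ as a counterexample. They also ask about other restrictions of the saturated model of \citet{Small2009}, in which response depends on both the outcome and the compliance status. Further identification conditions, for this and related models, appear in \citet{Miao2016}, \citet{Beppu2023}, \citet{Guo2023} and \citet{Zuo2024}.

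The tails of the outcome are a second source of information, as in identification at infinity \citep{Chamberlain1986}. Two densities with an unbounded log ratio can be distinguished if the response probability is bounded below; see also \citet{Morikawa2026}. Under such a bound, \citet{Ma2024} proved that the mean of one normal population has minimax rate $(\log N)^{-1/2}$. \citet{Verchand2026} obtained the rate $(\log N)^{-1}$ for a normal covariance. They and \citet{Diakonikolas2026} studied high dimensions, and \citet{Ma2026} studied adaptive confidence intervals. These rates concern a single population, so they use no density ratios between groups.

In this paper we find how the two sources of information combine in polynomial exponential families, given a lower bound on the response probability. Where the ratios cannot identify $CACE$ by themselves, they still determine the exponent of the logarithmic rate. At almost every parameter, each further group that shares the compliers' response probability improves that rate by a fixed power of $\log N$, until the groups outnumber $K$ and the rate becomes $N^{-1/2}$. We obtain the exact local minimax constant for every pattern of sharing. Within this setting, the result quantifies the counterexample of \citet{Chen2014} and answers their question for all such patterns. We are not aware of earlier minimax results for these models.

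Several of our tools are known. We take from \citet{Ma2024} the comparison of tail probabilities, and the use of two models whose observed densities agree on a long interval. The reduction to a modulus of continuity follows \citet{Donoho1991}. The new step is the calculation of this modulus when several latent groups constrain one response probability.

Section~\ref{sec:notation} gives the notation and assumptions. Section~\ref{sec:main} contains the identifiability result, the minimax risk and an optimal estimator. Section~\ref{sec:sens} treats uncertainty between LI and ODN, and general exponential families. Section~\ref{sec:app} applies the results to normal outcomes, and Section~\ref{sec:disc} is a discussion. The proofs are in the Appendices.

\section{Notation and Assumptions}\label{sec:notation}

Let $Z$ be the binary assignment, $D$ the binary treatment received, $Y$ the outcome, and $R$ the indicator that $Y$ is observed. The data are $N$ independent copies of $(Z,D,R,RY)$. Write $D(z)$, $Y(z)$ and $R(z)$ for the potential variables. The compliance status $U$ equals $a$, $c$ or $n$ when $(D(1),D(0))$ equals $(1,1)$, $(1,0)$ or $(0,0)$. The target is
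$$\tau=CACE=E\{Y(1)-Y(0)\mid U=c\}.$$

\begin{description}
\item[Assumption 1 (Instrumental variable):] There is no interference, $Z$ is independent of the potential variables, and $D(1)\ge D(0)$. Given $U=a$ or $U=n$, the law of $\{Y(z),R(z)\}$ does not depend on $z$.
\item[Assumption 2 (Two-sided noncompliance):] Let $\xi=P(Z=1)$ and $\omega_u=P(U=u)$. The vector $\alpha=(\xi,\omega_a,\omega_n)$ lies in a known compact set on which $\xi$, $1-\xi$, $\omega_a$, $\omega_n$ and $\omega_c$ are positive.
\end{description}

There are then four groups, $\G=\{1c,0c,a,n\}$: treated compliers, untreated compliers, always-takers and never-takers. In group $g$, let $f_g$ be the density of $Y$ and let $\rho_g(y)$ be the probability of response given $Y=y$. Put $q_g=\rho_gf_g$. In the cell $(Z,D)=(z,d)$, the observed outcomes have sub-density
\begin{equation}\label{eq:cells}
\begin{array}{llll}
(1,1):&\xi(\omega_cq_{1c}+\omega_aq_a),\qquad&(0,1):&(1-\xi)\omega_aq_a,\\[2pt]
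(0,0):&(1-\xi)(\omega_cq_{0c}+\omega_nq_n),\qquad&(1,0):&\xi\omega_nq_n.
\end{array}
\end{equation}
Thus the observed law determines, and is determined by, $\alpha$ and the four functions $q_g$.

\begin{description}
\item[Assumption 3 (Shared missing data mechanism):] The set $\G$ is partitioned into known blocks, and all the groups in a block $B$ have the same response probability $\rho_B(y)$.
\end{description}

The ODN mechanism has a single block. Response that depends on $(D,Y)$, $(U,Y)$ or $(Z,U,Y)$ corresponds to the other partitions in Table~\ref{tb:rates}.

\begin{description}
\item[Assumption 4 (Lower bound on response):] For known $\kappa>0$ and $\beta\ge0$, each $\rho_g$ is measurable and
$$e^{-\kappa w(y)}\le\rho_g(y)\le1,\qquad w(y)=(1+|y|)^\beta .$$
\end{description}

The case $\beta=0$ is the usual positivity assumption. For suitable $\kappa$, a logistic mechanism with an index linear in $y$ satisfies Assumption~4 with $\beta=1$, and a probit one satisfies it with $\beta=2$. \citet{Chen2014} impose no such bound. Our upper bounds need it, while our lower bounds remain valid in their larger model.

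\begin{description}
\item[Assumption 5 (Polynomial exponential family):] We have $f_g=f(\cdot\,;\theta_g)$ with $\theta_g\in\Theta$, where
\begin{equation}\label{eq:family}
f(y;\vartheta)=h(y)\exp\Big\{\sum_{k=1}^K\vartheta_ky^k-A(\vartheta)\Big\},\qquad y\in\mathbb{R},
\end{equation}
$K\ge1$, and $h$ is known, positive and continuous. One of the following holds as $|y|\to\infty$.

(i) $K$ is even, $\log h(y)=o(|y|^K)$ and $\Theta=\{\vartheta:\vartheta_K<0\}$. We set $\gamma=K$ and $\lambda(\vartheta)=-\vartheta_K$.

(ii) $\log h(y)\sim-\lambda_0|y|^\gamma$ with $\lambda_0>0$ and $\gamma>K$, and $\Theta=\mathbb{R}^K$. We set $\lambda(\vartheta)=\lambda_0$.
\end{description}

In both cases $\gamma\ge K$, $\gamma>1$, and
\begin{equation}\label{eq:tail}
\log f(y;\vartheta)=-\lambda(\vartheta)|y|^\gamma+o(|y|^\gamma)
\end{equation}
uniformly on compact subsets of $\Theta$. The choice $K=2$, $h=1$ gives heteroskedastic normal outcomes. For $K>3$, \eqref{eq:family} is the counterexample of \citet{Chen2014}.

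A \emph{model} is a triple $(\alpha,\theta,\rho)$, with $\theta=(\theta_g)$ and $\rho=(\rho_g)$, that satisfies the assumptions in force. We fix a parameter $\tz\in\Theta^4$. The symbols $f_g^\circ$, $E_g$, $\mu_g$, $\sigma_g^2$ and $\lambda_g$ denote the density, expectation, mean, variance and tail coefficient of group $g$ at $\tz$.

\section{Semiparametric Identifiability and Minimax Estimation}\label{sec:main}

We first show that Assumption~4 can remove the restriction on $K$. We then give the minimax risk and an estimator that attains it.

\subsection{Semiparametric Identifiability}

We say that $\tz$ satisfies \emph{condition (I)} if, for every block $B$, no nonzero polynomial $p$ of degree at most $\beta$ makes $f_g^\circ e^p$ a density in the family \eqref{eq:family} for all $g\in B$.

\begin{theorem}\label{thm:id}
Under Assumptions 1 to 5 and condition (I), every model with the same observed law as a model with parameter $\tz$ also has parameter $\tz$. Condition (I) holds for every $\tz$ if $\beta<1$. It holds for Lebesgue almost every $\tz$ if $\beta<|B|-1$ for all blocks $B$.
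\end{theorem}

Under ODN with $\beta<3$, therefore, $CACE$ is identified at almost every parameter for every $K$. The case $\beta<1$ is the familiar tail argument. The extension to $\beta<3$, which admits logistic and probit tails, uses the four groups.

\subsection{Local Minimax Risk}

For small $r>0$ define
$$\Risk_N(r)=\inf_{\hat\tau}\ \sup\ E|\hat\tau-\tau|,$$
where the infimum is over all estimators and the supremum is over all models with $\|\theta-\tz\|\le r$. We write $\Risk_N\simeq\Gamma a_N$ if
$$\lim_{r\downarrow0}\liminf_{N\to\infty}\frac{\Risk_N(r)}{a_N}=\lim_{r\downarrow0}\limsup_{N\to\infty}\frac{\Risk_N(r)}{a_N}=\Gamma .$$

The risk depends on three quantities. The first comes from the moments of the groups. For a block $B$, let $m_B$ be the least degree of a nonzero polynomial $Q$ with $E_gQ(Y)=0$ for all $g\in B$. Then $1\le m_B\le|B|$, and there is a unique monic such polynomial $Q_B$ of degree $m_B$. When $m_B=|B|$, it is the multiple orthogonal polynomial with one condition for each group. Call $B$ a \emph{complier block} if it contains $1c$ or $0c$, and put
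$$m=\min_{\text{complier blocks }B}m_B,\qquad
\Delta_B=1(1c\in B)\,E_{1c}\{YQ_B(Y)\}-1(0c\in B)\,E_{0c}\{YQ_B(Y)\}.$$

The second measures how far into the tails a group can be observed. Compliers are seen only in mixtures, so a heavier tail among the noncompliers hides them. Let $\bar g=a$ for $g\in\{1c,a\}$ and $\bar g=n$ for $g\in\{0c,n\}$, and put
$$\ell_g=\max(\lambda_g,\,2\lambda_g-\lambda_{\bar g}),\qquad \ell_B=\min_{g\in B}\ell_g .$$

The third is the value of a weighted Chebyshev problem. For $s>0$ and an integer $k\ge0$, let
$$\Lambda(s,k)=\max\big\{u(0):\ u\text{ is a polynomial},\ \deg u\le k,\ |x|^s|u(x)|\le1\text{ on }[-1,1]\big\}.$$
The maximum is attained because the constraint defines the unit ball of a norm. Clearly $\Lambda(s,k)\ge\Lambda(s,0)=1$. Let $K^*$ be the largest odd integer not exceeding $K$. Bernstein's inequality, applied to the odd part of $xu(x)$, gives $\Lambda(1,K-1)=K^*$, with equality for the Chebyshev polynomial $\pm\mathsf{T}_{K^*}$.

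\begin{theorem}\label{thm:main}
Under Assumptions 1 to 5, the following hold at every $\tz\in\Theta^4$.

(a) If $m>K$, then $\Risk_N(r)\asymp N^{-1/2}$ for every sufficiently small $r$.

(b) If $\beta<m\le K$, then $\Risk_N\simeq\Gamma(\tz)\,(\log N)^{-(m-\beta)/\gamma}$, where
\begin{equation}\label{eq:const}
\Gamma(\tz)=\frac{\kappa}{2}\,\Lambda(m-\beta,K-m)\sum_{B}|\Delta_B|\,\ell_B^{(m-\beta)/\gamma},
\end{equation}
and the sum is over the complier blocks with $m_B=m$.

(c) Suppose $m\le\min(\beta,K)$, and $\Delta_B\ne0$ for a complier block with $m_B=m$. Then every neighborhood of $\tz$ contains the parameters of two models with the same observed law and different values of $CACE$. Hence $\inf_N\Risk_N(r)>0$ for every $r>0$.
\end{theorem}

The exponent in (b) has a simple explanation. Two models are hard to distinguish when the densities in a block differ by a common factor $e^p$ that the response probability can absorb. The data reach to $|y|$ of order $L=(\log N)^{1/\gamma}$, and Assumption~4 requires $|p|\le\kappa w$ on this range. So the coefficient of $y^k$ in $p$ is $O(L^{\beta-k})$. Every new density must also integrate to one, so $p$ has nearly zero mean in every group. This forces the coefficients below degree $m$ to be as small as the one of degree $m$.

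\begin{corollary}\label{cor:generic}
Under Assumptions 1 to 5, let $b$ be the size of the smallest complier block. For almost every $\tz$, we have $m>K$ if $b>K$. If $b\le K$, then for almost every $\tz$ we have $m=b$, and $\Delta_B\neq0$ for each complier block with $m_B=m$. In particular $\Gamma(\tz)>0$ almost everywhere when $\beta<b\le K$.
\end{corollary}

Table~\ref{tb:rates} lists the resulting rates. For example, take the quartic family with $h=1$, under ODN and positivity. At almost every parameter,
$$\Risk_N\simeq\frac{\kappa\,|\Delta_{\G}|\,\min_g\lambda_g}{2\log N}.$$

\begin{table}[ht]
\centering
\caption{Local minimax rates for $CACE$ at almost every parameter when $K\ge4$. ``None'' means that no estimator is consistent throughout a neighborhood.}\label{tb:rates}
\smallskip
\begin{tabular}{llccc}\hline
Response depends on&Blocks&$\beta=0$&$\beta=1$&$\beta=2$\\ \hline
$Y$&$\{1c,0c,a,n\}$&$(\log N)^{-4/\gamma}$&$(\log N)^{-3/\gamma}$&$(\log N)^{-2/\gamma}$\\
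$D,Y$&$\{1c,a\},\{0c,n\}$&$(\log N)^{-2/\gamma}$&$(\log N)^{-1/\gamma}$&None\\
$U,Y$&$\{1c,0c\},\{a\},\{n\}$&$(\log N)^{-2/\gamma}$&$(\log N)^{-1/\gamma}$&None\\
$Z,U,Y$&$\{1c\},\{0c\},\{a\},\{n\}$&$(\log N)^{-1/\gamma}$&None&None\\ \hline
\end{tabular}
\end{table}

\subsection{An Optimal Estimator of $CACE$}

The constant \eqref{eq:const} can be attained without knowing a small neighborhood of $\tz$. Let $\mathcal{E}$ consist of the events $\{Z=z,D=d\}$ and $\{Z=z,D=d,R=1,Y\in I\}$, where $I$ is an interval. For two laws of the observed data put
$$\dist(P,P')=\sup_{F\in\mathcal{E}}\big|P(F)^{1/2}-P'(F)^{1/2}\big|,\qquad\delta_N=N^{-1/2}\log N .$$
Fix a compact set $\mathcal{C}\subset\Theta^4$, and let $\hat P$ be the empirical law. In the first step, we \emph{accept} every model with $\theta\in\mathcal{C}$ whose observed law $P$ satisfies $\dist(P,\hat P)<\delta_N$. In the second step, we let $\hat\tau_N$ be the average of the infimum and the supremum of $\tau$ over the accepted models, or zero if there are none. A countable dense set of models gives the same extremes, so $\hat\tau_N$ is measurable.

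\begin{theorem}\label{thm:est}
Under Assumptions 1 to 5, let $\tz$ be any interior point of $\mathcal{C}$ that satisfies condition (I) and $\beta<m\le K$. Then
$$\lim_{r\downarrow0}\limsup_{N\to\infty}\ (\log N)^{(m-\beta)/\gamma}\sup E|\hat\tau_N-\tau|=\Gamma(\tz),$$
where the supremum is over all models with $\|\theta-\tz\|\le r$.
\end{theorem}

\section{Sensitivity to the Mechanism and the Outcome Model}\label{sec:sens}

\citet{Chen2014} found in simulations that the LI and ODN estimators are each biased under the other's mechanism. One may hope for an estimator that is accurate under both. The next theorem gives the best possible worst-case accuracy. An \emph{LI model} is one in which each $\rho_g$ is a constant $\pi_g$, which may differ between groups.

\begin{theorem}\label{thm:union}
Let Assumptions 1, 2, 4 and 5 hold with $\beta=0$, and suppose that the four means $\mu_g$ are not all equal. Over the LI models, $\Risk_N(r)\asymp N^{-1/2}$ for small $r$. Over the union of the LI models and the ODN models,
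$$\Risk_N\simeq\frac{\kappa K^*}{4}\,\big|\sigma_{1c}^2-\sigma_{0c}^2\big|\,\big(\min_g\lambda_g\big)^{1/\gamma}\,(\log N)^{-1/\gamma}.$$
\end{theorem}

For heteroskedastic normal outcomes at almost every parameter, either assumption alone gives the rate $N^{-1/2}$. Knowing only that one of them holds gives $(\log N)^{-1/2}$. By Theorem~\ref{thm:main}, this is also the rate when response may depend on all of $(Z,U,Y)$.

The slow rate for $K\ge4$ is not special to polynomial families. Nor does it require the unfavorable distribution to change with $N$.

\begin{theorem}\label{thm:general}
Let Assumptions 1 and 2 hold, together with the ODN mechanism and Assumption~4 with $\beta=0$. In place of Assumption~5, let $f(y;\vartheta)=h(y)\exp\{\vartheta^{\top}T(y)-A(\vartheta)\}$ be any exponential family on an open set $\Theta\subset\mathbb{R}^K$ on which $Y$ has a finite mean. Put $V=(1,T(Y)^\top)^\top$, and suppose that the five vectors
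\begin{equation}\label{eq:rank}
E_gV\quad(g\in\G),\qquad E_{1c}(YV)-E_{0c}(YV)
\end{equation}
are linearly independent. Then there is $c_0>0$ with the following property. For every $r>0$ and every sequence of estimators $\tilde\tau_N$, there is one fixed model with $\|\theta-\tz\|\le r$ under which
$$\limsup_{N\to\infty}P\Big(|\tilde\tau_N-\tau|\ge\frac{c_0}{\log N}\Big)\ge\frac12 .$$
\end{theorem}

Independence of the vectors \eqref{eq:rank} requires $K\ge4$. They are analytic in $\tz$, so for connected $\Theta$ the condition holds almost everywhere once it holds at one point. By Corollary~\ref{cor:generic}, it holds almost everywhere under Assumption~5 with $K\ge4$. The quartic family shows that the order $1/\log N$ cannot be increased in general.

\section{Application to Normal Outcomes}\label{sec:app}

\citet{Chen2014} analyze their trial with heteroskedastic and homoskedastic normal models. For these, the constants are explicit. Let $\sigma_{\max}=\max_g\sigma_g$.

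\begin{corollary}\label{cor:normal}
Let Assumptions 1 to 5 hold with the ODN mechanism, $\beta=0$, $K=2$ and $h=1$.

(a) If the four means are equal, then
$$\Risk_N\simeq\frac{\kappa\,|\sigma_{1c}^2-\sigma_{0c}^2|}{2\sqrt2\,\sigma_{\max}}\,(\log N)^{-1/2}.$$

(b) If the means are not all equal and the four points $(\mu_g,\sigma_g)$ lie on a circle with center $(x_0,0)$, then
$$\Risk_N\simeq\frac{\kappa\,|\sigma_{1c}^2(\mu_{1c}-x_0)-\sigma_{0c}^2(\mu_{0c}-x_0)|}{2\sigma_{\max}^2}\,(\log N)^{-1}.$$

(c) In all other cases, $\Risk_N(r)\asymp N^{-1/2}$ for small $r$.

(d) Restrict the models to those with a common unknown variance. If $\mu_a=\mu_{1c}\ne\mu_{0c}=\mu_n$, then
$$\Risk_N\simeq\frac{\kappa\,|\mu_{1c}-\mu_{0c}|}{2}\,(\log N)^{-1}.$$
\end{corollary}

Part (d) describes a trial in which the outcome distribution depends only on the treatment received. Near such a trial, the minimax relative error for $CACE$ is asymptotically $\kappa/(2\log N)$. Two of the slopes that appear as denominators in Appendix~C of \citet{Chen2014} vanish at these parameters. Part (d) shows that no other method restores the parametric rate there.

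\section{Discussion}\label{sec:disc}

In polynomial exponential families, positivity restores identifiability for every $K$. At generic parameters, however, a polynomial rate is possible under ODN only for $K\le3$. The limit found by \citet{Chen2014} is therefore a limit on accuracy that applies to all estimators. Beyond it, the groups that share a mechanism set the exponent of the logarithm.

The logarithmic upper bounds need an unbounded outcome, a correct model for its tails, and known $\kappa$ and $\beta$. Their main purpose is to show that the lower bounds are exact, and we have not studied the computation of $\hat\tau_N$. Where a constant in Theorem~\ref{thm:main} or \ref{thm:union} vanishes, we show only that the normalized risk has limit zero. Theorem~\ref{thm:id} does not decide global identifiability under ODN for $3\le\beta<4$, although Theorem~\ref{thm:main} gives the local risk in that range.

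\section*{Appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We compare two models, and mark the second by primes. Their observed laws are $P$ and $P'$. The function $p_g=\log(f_g'/f_g)$ is a polynomial of degree at most $K$, whose nonconstant coefficients form the vector $\theta_g'-\theta_g$. We write $\|p\|$ for the Euclidean norm of all the coefficients of $p$, and $q(I)=\int_Iq$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection*{Appendix A: Identifiability and generic parameters}

\noindent{\it Proof of Theorem~\ref{thm:id}.}
Let $\theta=\tz$ and $P=P'$. By \eqref{eq:cells}, $q_g=q_g'$, so $p_g=\log(\rho_B/\rho_B')$ almost everywhere for $g\in B$. Thus $p_g$ is the same polynomial throughout $B$, and $|p_g|\le\kappa w$. Its degree is at most $\beta$, so it vanishes by condition (I).

If $\beta<1$, a polynomial in condition (I) is constant, and it is zero because $f_g^\circ e^p$ integrates to one. Otherwise put $k=\min(\lfloor\beta\rfloor,K)$. A violation of (I) in block $B$ gives $t_0\in\mathbb{R}$ and $t=(t_1,\dots,t_k,0,\dots,0)\ne0$ such that
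$$A(\theta_g+t)-A(\theta_g)+t_0=0\qquad(g\in B).$$
The gradient of the $g$th equation in $\theta_g$ is $\nabla A(\theta_g+t)-\nabla A(\theta_g)$. It is nonzero by strict convexity, and no other equation involves $\theta_g$. So the solutions $((\theta_g)_{g\in B},t_0,t)$ form a smooth manifold of dimension $|B|K+k+1-|B|$. This is less than $|B|K$ when $\beta<|B|-1$, so the projection to $(\theta_g)_{g\in B}$ is a null set. \qed

\medskip
\noindent{\it Proof of Corollary~\ref{cor:generic}.}
Fix a complier block $B$ and put $k=\min(|B|,K+1)$. It suffices to show that almost everywhere the matrix $(E_gY^i)_{g\in B,\,0\le i<k}$ has rank $k$, and that $\Delta_B\ne0$ if $|B|\le K$. The minors of this matrix are analytic on the connected set $\Theta^4$. When $|B|\le K$, Cramer's rule shows that the product of $\Delta_B$ and the determinant extends analytically as well. So it suffices to find one parameter with these properties.

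If $K=1$ and $|B|=1$, then $|\Delta_B|$ is a variance. If $K=1$ and $|B|>1$, choose distinct means. For $K\ge2$, fix $\vartheta\in\Theta$, distinct points $y_g$ and numbers $v_g>0$. Take
$$f_g^\circ(y)\ \propto\ f(y;\vartheta)\exp\{-(y-y_g)^2/(2v_g\eta^2)\},$$
which belongs to the family. As $\eta\downarrow0$, all moments of $(Y-y_g)/\eta$ converge to those of $N(0,v_g)$ by dominated convergence. The matrix therefore tends to a Vandermonde matrix of rank $k$. If $|B|\le K$, then $Q_B$ tends to $Q_0(y)=\prod_{g\in B}(y-y_g)$, and
$$E_g(YQ_B)=\Cov_g(Y,Q_B)=\eta^2\{v_gQ_0'(y_g)+o(1)\}.$$
The roots of $Q_0$ are simple, so the $v_g$ can be chosen to make $\lim\Delta_B/\eta^2$ nonzero. \qed

\subsection*{Appendix B: Upper bounds in Theorems~\ref{thm:main} and \ref{thm:est}}

Here $\theta$ and $\theta'$ lie in a fixed compact subset of $\Theta^4$. Put
$$\epsilon=\sup_{F\in\mathcal{E}}|P(F)-P'(F)|\le2\dist(P,P').$$
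Because $\Theta$ is open, $\exp(c\sum_{k\le K}|Y|^k)$ has bounded expectation for small $c$ and $\theta$ near $\tz$. Also $|e^p-1-p|\le p^2e^{|p|}$. Hence, for $\theta$ near $\tz$ and $p$ of degree at most $K$ with small norm,
\begin{equation}\label{eq:taylor}
\int y^i(e^p-1)f_g\,dy=E_g(Y^ip)+O\big\{\|p\|\,(\|p\|+\|\theta-\tz\|)\big\}\qquad(i=0,1).
\end{equation}
For $p=p_g$, the left side is zero when $i=0$. It is the difference between the two means of group $g$ when $i=1$.

The first lemma extracts the information in the density ratios, and the second extracts the information in the tails.

\begin{lemma}\label{lem:bulk}
If $g$ and $j$ lie in the same block, then $\|p_g-p_j\|\le C\epsilon$.
\end{lemma}

\noindent{\it Proof.}
The cell probabilities give $\|\alpha-\alpha'\|\le C\epsilon$. Solving \eqref{eq:cells} then gives $|q_g(I)-q_g'(I)|\le C\epsilon$ for all groups and intervals. Put $u=p_g-p_j$ and $\phi=f_g/f_j$, which is the exponential of a polynomial. We have $q_g=\phi q_j$ and $q_g'=\phi e^uq_j'$, so
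$$\phi(e^u-1)q_j=\phi e^u(q_j-q_j')+(q_g'-q_g).$$
Multiply by $u$ and integrate over $[0,1]$. On this interval $u$ is bounded and $\phi q_j$ is bounded below, so the left side is at least $c\|u\|^2$. Integration by parts bounds the right side by $C\epsilon\|u\|$. \qed

\medskip
In the next two lemmas the models depend on $N$, which may run through a subsequence.

\begin{lemma}\label{lem:tail}
Suppose $\beta<\gamma$, $\theta\to\tz$ and $\dist(P,P')\le2\delta_N$. Fix $g$ and $\eta\in(0,1)$, and put $L=\{(1-\eta)\log N/\ell_g\}^{1/\gamma}$. Then $q_g'(I)/q_g(I)\to1$ uniformly over intervals $I\subset[-L,L]$ of length $1/\log N$. Moreover,
\begin{equation}\label{eq:envelope}
|L^{-\beta}p_g(Lx)|\le\kappa(L^{-1}+|x|)^\beta+o(1)\quad\text{uniformly on }[-1,1],
\end{equation}
and the coefficient of $y^k$ in $p_g$ is $O(L^{\beta-k})$. Assumption~3 is not needed.
\end{lemma}

\noindent{\it Proof.}
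For $F\in\mathcal{E}$ we have $|P(F)-P'(F)|\le4\delta_NP(F)^{1/2}+4\delta_N^2$. By \eqref{eq:cells}, $q_g(I)$ is a linear combination of at most two such probabilities, with coefficients that are Lipschitz in $\alpha$. Both probabilities are at most $S=q_g(I)+q_{\bar g}(I)$. Therefore
$$|q_g'(I)-q_g(I)|\le C(\delta_NS^{1/2}+\delta_N^2).$$
By \eqref{eq:tail} and $\beta<\gamma$, every group $j$ satisfies $q_j(I)=N^{o(1)}\exp(-\lambda_j|y|^\gamma)$, uniformly in $I$ and $y\in I$. Hence
$$q_g(I)\ge q_g(I)^2/S\ge N^{-o(1)}\exp(-\ell_gL^\gamma)=N^{-1+\eta-o(1)}.$$
The last two displays prove the first claim.

The ratio $q_g'/q_g$ lies between $e^{p_g-\kappa w}$ and $e^{p_g+\kappa w}$. On each $I$, the functions $p_g$ and $w$ vary by $O(L^{\gamma-1}/\log N)=o(1)$. So the first claim gives $|p_g|\le\kappa w+o(1)$ on $[-L,L]$, which implies \eqref{eq:envelope}. The last claim follows because all norms on polynomials of degree at most $K$ are equivalent. \qed

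\begin{lemma}\label{lem:modulus}
Suppose $\beta<m\le K$, $\theta\to\tz$ and $\dist(P,P')\le2\delta_N$. Put $s=m-\beta$.

(i) If condition (I) holds, then $\theta'\to\tz$.

(ii) If $\theta'\to\tz$, then $\limsup\,(\log N)^{s/\gamma}|\tau'-\tau|\le2\Gamma(\tz)$.
\end{lemma}

\noindent{\it Proof.}
Since $\beta<K\le\gamma$, Lemma~\ref{lem:tail} applies. For (i), take a subsequence along which $\theta'$ converges. The limit of $p_g$ has degree at most $\beta$ by Lemma~\ref{lem:tail}, and it is the same throughout each block by Lemma~\ref{lem:bulk}. It vanishes by condition (I).

For (ii), fix $\eta\in(0,1)$ and a complier block $B$. Choose $j\in B$ with $\ell_j=\ell_B$, take $L$ from Lemma~\ref{lem:tail} for this group, and write $p=p_j=\sum_kt_ky^k$. Then $\|p\|\to0$, and Lemma~\ref{lem:bulk} and \eqref{eq:taylor} give
\begin{equation}\label{eq:means}
E_gp=o(\|p\|)+O(\delta_N)\qquad(g\in B).
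\end{equation}
The map $Q\mapsto(E_gQ)_{g\in B}$ is injective on polynomials of degree less than $m$. Also $t_k=O(L^{-s})$ for $k\ge m$. So \eqref{eq:means} gives $t_k=O(L^{-s})+o(\|p\|)$ for $k<m$, and hence $\|p\|=O(L^{-s})$.

From any subsequence, extract a further one along which both $L^sp(y)$ and $L^{-\beta}p(Lx)$ converge as polynomials. The first limit has degree at most $m$, because $t_k=O(L^{\beta-k})$. It has mean zero in each group of $B$ by \eqref{eq:means}. It is therefore $b_BQ_B$ for a number $b_B$, with $b_B=0$ if $m_B>m$.

In the second polynomial, the coefficient of $x^k$ is $t_kL^{k-\beta}$. This is $O(L^{k-m})$ for $k<m$, and it tends to $b_B$ for $k=m$. So the second limit is $x^mu(x)$, with $\deg u\le K-m$ and $u(0)=b_B$. By \eqref{eq:envelope}, $|x|^s|u(x)|\le\kappa$ on $[-1,1]$. Thus
$$|b_B|\le\kappa\Lambda(s,K-m).$$
By Lemma~\ref{lem:bulk} and \eqref{eq:taylor} with $i=1$, block $B$ contributes $L^{-s}\{b_B\Delta_B+o(1)\}$ to $\tau'-\tau$. Sum over the complier blocks and let $\eta\downarrow0$. \qed

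\medskip
\noindent{\it Proof of the upper bounds in Theorems~\ref{thm:main}(b) and \ref{thm:est}.}
We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{Boucheron2005}. They state that each of
$$\sup_{F\in\mathcal{E}}\frac{P(F)-\hat P(F)}{P(F)^{1/2}}\qquad\text{and}\qquad\sup_{F\in\mathcal{E}}\frac{\hat P(F)-P(F)}{\hat P(F)^{1/2}}$$
exceeds $t$ with probability at most $4\mathbb{S}(2N)e^{-Nt^2/4}$. Here $\mathbb{S}(2N)=O(N^2)$ is the shatter coefficient of $\mathcal{E}$. So the true model is accepted with probability $1-o(N^{-1})$, uniformly. As $\hat\tau_N$ and $\tau$ are bounded, the other samples contribute $o(N^{-1})$ to the risk.

When the true model is accepted, $|\hat\tau_N-\tau|$ is at most half the range of $\tau$ over the accepted models. Suppose the limit in Theorem~\ref{thm:est} exceeded $\Gamma(\tz)$. Then there would be $\Gamma_1>\Gamma(\tz)$, a subsequence of $N$, true models with parameters tending to $\tz$, and samples with the following property. The true model is accepted, and so are two models whose effects differ by at least $2\Gamma_1(\log N)^{-s/\gamma}$. Any two accepted models are within $2\delta_N$ of each other. By Lemma~\ref{lem:modulus}(i) the parameters of these two models tend to $\tz$, which contradicts Lemma~\ref{lem:modulus}(ii).

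For Theorem~\ref{thm:main}(b), let $\mathcal{C}$ be the closed ball of radius $r$ about $\tz$. The same argument applies with $r\to0$ along the subsequence. All accepted parameters then tend to $\tz$, so condition (I) is not needed. \qed

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}(a).}
Let $\theta$ and $\theta'$ be within $r$ of $\tz$, and let $j$ belong to a complier block $B$. The map $Q\mapsto(E_gQ)_{g\in B}$ is now injective on polynomials of degree at most $K$. Lemma~\ref{lem:bulk} and \eqref{eq:taylor} give $\|p_j\|\le C(r\|p_j\|+\epsilon)$. For small $r$ it follows that $|\tau'-\tau|\le C\epsilon$.

Estimate $\tau$ by its value in a model that minimizes $\sup_{\mathcal{E}}|P'-\hat P|$ to within $N^{-1/2}$, among models with $\|\theta'-\tz\|\le r$. Since $\mathcal{E}$ is a Vapnik--Chervonenkis class, $E\sup_{\mathcal{E}}|P-\hat P|=O(N^{-1/2})$. So the risk is $O(N^{-1/2})$.

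For the lower bound, take $\rho_g=1$ and shift the first coordinate of $\tz_{1c}$ by $cN^{-1/2}$. For small $c$, the two sample laws have total variation distance at most $1/2$. The effects differ by $\{c\sigma_{1c}^2+o(1)\}N^{-1/2}$, so \eqref{eq:lecam} below completes the proof. \qed

\subsection*{Appendix C: Lower bounds in Theorems~\ref{thm:main} and \ref{thm:est}}

We use Le Cam's two-point bound. For any estimator,
\begin{equation}\label{eq:lecam}
\max\{E|\hat\tau-\tau|,\ E'|\hat\tau-\tau'|\}\ge\tfrac12|\tau'-\tau|\,\{1-\mathrm{TV}(P^{\otimes N},P'^{\otimes N})\}.
\end{equation}

\begin{lemma}\label{lem:norm}
Let $m_B\le K$. Let $p_N$ be polynomials of degree at most $K$ with $p_N/b_N\to Q_B$, where $0\neq b_N\to0$. Then for each $g\in B$ there are $\theta_{g,N}\to\tz_g$ such that $\int e^{p_N}f(y;\theta_{g,N})\,dy=1$ for all large $N$.
\end{lemma}

\noindent{\it Proof.}
Take a polynomial $v$ of degree at most $K$ with $\Cov_g(v,Q_B)\ne0$, such as $v=Q_B$. For small $x$, let $f_{g,x}$ be the density proportional to $f_g^\circ e^{xv}$. The continuous functions $x\mapsto b_N^{-1}\int(e^{p_N}-1)f_{g,x}$ converge pointwise to $\int Q_Bf_{g,x}$. This limit vanishes at $x=0$ and has a nonzero derivative there. By the intermediate value theorem, the functions have zeros $x_N\to0$. \qed

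\begin{lemma}\label{lem:hell}
Let $\beta<\gamma$ and $\eta>0$. Consider two sequences of models with the same $\alpha$, with $\theta,\theta'\to\tz$, and with all response probabilities bounded away from one. Suppose that for every $g$, $q_g(y)=q_g'(y)$ whenever $\ell_g|y|^\gamma\le(1+\eta)\log N$. Then $\mathrm{TV}(P^{\otimes N},P'^{\otimes N})\to0$. Assumption~3 is not needed.
\end{lemma}

\noindent{\it Proof.}
Put
$$J_g=\int\frac{(q_g-q_g')^2}{q_g+q_g'+q_{\bar g}}\,dy .$$
The integrand is at most $\min\{q_g+q_g',\,(q_g+q_g')^2/q_{\bar g}\}$. By \eqref{eq:tail} and $\beta<\gamma$, this is at most $\exp[-\{\ell_g-o(1)\}|y|^\gamma]$, uniformly on the set where the integrand is nonzero. Hence $J_g\le N^{-1-\eta+o(1)}$.

By \eqref{eq:cells} and the inequality $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/(x+x')$, the observed outcomes contribute at most $C\sum_gJ_g$ to the squared Hellinger distance between $P$ and $P'$. The nonresponse probabilities of group $g$ differ by $|\int(q_g-q_g')|\le(3J_g)^{1/2}$, and they are bounded away from zero. So the missing outcomes also contribute at most $C\sum_gJ_g$. The squared Hellinger distance is thus $o(N^{-1})$, which proves the lemma. \qed

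\medskip
\noindent{\it Proof of the lower bounds in Theorems~\ref{thm:main}(b) and \ref{thm:est}.}
Fix $\eta\in(0,1/2)$. Put $s=m-\beta$ and $\Lambda=\Lambda(s,K-m)$, and let $u$ attain this maximum. For each complier block $B$ with $m_B=m$, put $L=\{(1+\eta)\log N/\ell_B\}^{1/\gamma}$ and
$$p(y)=\pm(1-2\eta)\,\kappa L^{-s}\big[\,y^mu(y/L)+\Lambda\{Q_B(y)-y^m\}\big].$$
The sign is that of $\Delta_B$, and it is arbitrary if $\Delta_B=0$.

On $[-L,L]$ we have $L^{-s}|y^mu(y/L)|\le w(y)$. Also
$$L^{-s}|Q_B(y)-y^m|\le CL^{-s}(1+|y|)^{s-1}w(y)=o(1)\,w(y)$$
uniformly on this interval. So $|p|\le(1-\eta)\kappa w$ on $[-L,L]$ for large $N$. Moreover $p/b_N\to Q_B$, where $b_N=\pm(1-2\eta)\kappa\Lambda L^{-s}$.

For $g\in B$, take $\theta_g$ from Lemma~\ref{lem:norm} and put $f_g'=f_ge^p$. This is a density in the family, and its parameter tends to $\tz_g$. Define
$$\rho_B=e^{-\eta\kappa}\min(1,e^{p}),\qquad\rho_B'=e^{-\eta\kappa}\min(1,e^{-p})\qquad\text{on }[-L,L],$$
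and $\rho_B=\rho_B'=e^{-\eta\kappa}$ elsewhere. Both satisfy Assumption~4, and $q_g=q_g'$ on $[-L,L]$. In the other blocks, both models use $\tz_g$ and the constant response probability $e^{-\eta\kappa}$. Both use the same $\alpha$.

Since $\ell_g\ge\ell_B$ for $g\in B$, Lemma~\ref{lem:hell} applies. By \eqref{eq:taylor}, each perturbed block contributes $b_N\{\Delta_B+o(1)\}$ to $\tau'-\tau$. Therefore
$$(\log N)^{s/\gamma}(\tau'-\tau)\to2(1-2\eta)(1+\eta)^{-s/\gamma}\,\Gamma(\tz).$$
For every $r>0$, both parameters are eventually within $r$ of $\tz$. Apply \eqref{eq:lecam} and let $\eta\downarrow0$. \qed

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}(c).}
Apply Lemma~\ref{lem:norm} to $p=bQ_B$ with $b\to0$, and put $f_g'=f_ge^p$ for $g\in B$. Since $m\le\beta$, we have $|p|\le\kappa w$ on the whole line for small $b$. Take $\rho_B=\min(1,e^p)$ and $\rho_B'=\min(1,e^{-p})$. In the other blocks, both models use $\tz_g$ and $\rho_g=1$. Then $P=P'$, while $\tau'-\tau=b\{\Delta_B+o(1)\}\ne0$ by \eqref{eq:taylor}. \qed

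\subsection*{Appendix D: The union of the LI and ODN models}

\noindent{\it Proof of Theorem~\ref{thm:union}.}
For two LI models, $(e^u-1)q_g=q_g'-q_g$ with $u=p_g+\log(\pi_g'/\pi_g)$. The argument of Lemma~\ref{lem:bulk} gives $\|u\|\le C\epsilon$. Hence $\|\theta'-\theta\|\le C\epsilon$, and the LI rate follows as in Theorem~\ref{thm:main}(a).

Put $\lambda_*=\min_g\lambda_g$, and note that $\min_g\ell_g=\lambda_*$. For the upper bound over the union, use the estimator $\hat\tau_N$ with both kinds of model eligible and with $\mathcal{C}$ the ball of radius $r$. As in Appendix~B, it suffices to show that
\begin{equation}\label{eq:union}
\limsup\,(\log N)^{1/\gamma}|\tau'-\tau|\le\tfrac12\kappa K^*\,|\sigma_{1c}^2-\sigma_{0c}^2|\,\lambda_*^{1/\gamma}
\end{equation}
whenever $\theta,\theta'\to\tz$ and $\dist(P,P')\le2\delta_N$.

For two LI models the left side is zero. For two ODN models it is also zero. Indeed $m\ge2$ because the means are not all equal, so we may use Lemma~\ref{lem:modulus} if $m\le K$, and the proof of Theorem~\ref{thm:main}(a) if $m>K$.

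Now let the first model be ODN and the second LI. Put $\tilde p_g=p_g+\log\pi_g'$, so that $q_g'=f_ge^{\tilde p_g}$. The proof of Lemma~\ref{lem:bulk}, with $u=\tilde p_g-\tilde p_j$, gives $\|\tilde p_g-\tilde p_j\|=O(\delta_N)$ for all $g$ and $j$. Choose $j$ with $\ell_j=\lambda_*$, and take $L$ from Lemma~\ref{lem:tail}. We have $q_j'/q_j=e^{\tilde p_j}/\rho_{\G}$, so the first claim of that lemma gives
$$-\kappa-o(1)\le\tilde p_j\le o(1)\qquad\text{on }[-L,L].$$
The coefficients of $\tilde p_j$ therefore satisfy $t_k=O(L^{-k})$. Its odd part has degree at most $K^*$ and is bounded by $\kappa/2+o(1)$, so Bernstein's inequality gives $L|t_1|\le\kappa K^*/2+o(1)$. For every $g$ we have $\theta_g'-\theta_g=(t_1,0,\dots,0)+O(L^{-2})$. The derivative of the mean in $\vartheta_1$ is the variance, so
\begin{equation}\label{eq:shift}
\tau'-\tau=t_1(\sigma_{1c}^2-\sigma_{0c}^2)+o(L^{-1}).
\end{equation}
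Letting $\eta\downarrow0$ proves \eqref{eq:union}.

For the lower bound, fix $\eta\in(0,1)$, and put $L=\{(1+\eta)\log N/\lambda_*\}^{1/\gamma}$ and
$$\tilde p(y)=-\tfrac12\kappa+\tfrac12(1-\eta)\kappa\,\mathsf{T}_{K^*}(y/L).$$
The ODN model has parameter $\tz$, with response probability $e^{\tilde p}$ on $[-L,L]$ and $e^{-\kappa/2}$ elsewhere. The LI model has the same $\alpha$, with $\pi_g'=E_ge^{\tilde p}$ and $f_g'=f_g^\circ e^{\tilde p}/\pi_g'$. Since $\pi_g'\to e^{-\kappa/2}$ and $\theta'\to\tz$, both models are admissible for large $N$. They satisfy $q_g=q_g'$ on $[-L,L]$, so Lemma~\ref{lem:hell} applies. Equation \eqref{eq:shift} holds with $|t_1|=(1-\eta)\kappa K^*/(2L)$. Apply \eqref{eq:lecam} and let $\eta\downarrow0$. \qed

\subsection*{Appendix E: General exponential families}

We encode infinitely many two-point problems in one model and average over them. This is the usual device for lower bounds at a fixed distribution; see \citet{Antos1998}.

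\medskip
\noindent{\it Proof of Theorem~\ref{thm:general}.}
The map $t\mapsto(E_ge^{t^\top V})_{g\in\G}$ is smooth near $0\in\mathbb{R}^{K+1}$, and its derivative at $0$ is surjective. By the independence of the vectors \eqref{eq:rank}, some vector in its kernel is not orthogonal to the fifth vector. The implicit function theorem gives a smooth curve $t(x)$, $0\le x\le x_1$, that starts at $0$ in this direction and satisfies $E_ge^{t(x)^\top V}=1$ for all $g$.

Write $p_x(y)$ for $t(x)^\top V$ evaluated at $Y=y$. Let $\tau(x)$ be the effect under the densities $f_g^\circ e^{p_x}$, and put $S(y)=1+\|T(y)\|$. Choose $b>0$ with $E_ge^{3bS}<\infty$ for all $g$. After decreasing $x_1$, there are $c_1,C_1>0$ such that, for $x,x'\in[0,x_1]$,
$$|\tau(x)-\tau(x')|\ge c_1|x-x'|,\qquad|p_x-p_{x'}|\le C_1|x-x'|S,\qquad|p_x|\le bS .$$

Put $M_j=\kappa2^j/(4C_1)$. For a binary sequence $\zeta=(\zeta_j)_{j\ge j_0}$ define
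$$x(\zeta)=\sum_j\zeta_j2^{-j},\qquad x(\zeta,y)=\sum_j\zeta_j2^{-j}\,1\{S(y)>M_j\}.$$
Take $j_0$ so large that $x(\zeta)\le x_1$ and the corresponding parameters are within $r$ of $\tz$. Fix $\alpha$. Model $\zeta$ has densities $f_g^\circ e^{p_{x(\zeta)}}$ and the common response probability
$$\rho^\zeta(y)=\exp\big\{-\kappa/2+p_{x(\zeta,y)}(y)-p_{x(\zeta)}(y)\big\}.$$
We have
$$|x(\zeta)-x(\zeta,y)|\le\sum_{j:\,M_j\ge S(y)}2^{-j}\le\frac{\kappa}{2C_1S(y)},$$
so $e^{-\kappa}\le\rho^\zeta\le1$.

In model $\zeta$, $q_g(y)=e^{-\kappa/2}f_g^\circ(y)\exp\{p_{x(\zeta,y)}(y)\}$. Changing $\zeta_j$ alters this function only on $\{S>M_j\}$. There its integral is at most $E_g\{e^{bS}1(S>M_j)\}\le Ce^{-2bM_j}$. So at the sample size $N_j=\lceil e^{bM_j}\rceil$, the total variation distance between the two sample laws tends to zero as $j\to\infty$, uniformly in $\zeta$. The two effects differ by at least $c_12^{-j}\ge2c_0/\log N_j$, where $c_0=c_1b\kappa/(8C_1)$.

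Let $e_j(\zeta)$ be the probability under model $\zeta$ that $|\tilde\tau_{N_j}-\tau|\ge c_0/\log N_j$. For two sequences that differ only at $j$, the values of $e_j$ sum to at least $1-o(1)$. Let the $\zeta_j$ be independent fair coin tosses. Then $Ee_j(\zeta)\ge1/2-o(1)$, and Fatou's lemma applied to $1-e_j$ gives $E\limsup_je_j(\zeta)\ge1/2$. Hence some $\zeta$ has $\limsup_je_j(\zeta)\ge1/2$. \qed

\subsection*{Appendix F: Verification for normal distributions}

\noindent{\it Proof of Corollary~\ref{cor:normal}.}
Here $\gamma=2$, $\ell_{\G}=1/(2\sigma_{\max}^2)$ and $\Lambda(1,1)=\Lambda(2,0)=1$. We have $m=1$ exactly when the four means are equal, and then $\Delta_{\G}=\sigma_{1c}^2-\sigma_{0c}^2$.

A monic quadratic has the form $Q(y)=(y-x_0)^2-v$. Its mean in group $g$ is $(\mu_g-x_0)^2+\sigma_g^2-v$, so $m=2$ exactly in case (b). In that case
$$E_g(YQ_{\G})=\Cov_g(Y,Q_{\G})=2\sigma_g^2(\mu_g-x_0).$$
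In the remaining cases $m>2$. Parts (a) to (c) now follow from Theorem~\ref{thm:main}.

In part (d), case (b) holds with $x_0=(\mu_{1c}+\mu_{0c})/2$, and its constant equals $\kappa|\mu_{1c}-\mu_{0c}|/2$. The upper bound remains valid for the smaller set of models. For the lower bound, $\Cov_g(Y,Q_{\G})\ne0$ in every group, so we may take $v(y)=y$ in Lemma~\ref{lem:norm}. This leaves the variances unchanged. Multiplication by the common factor $e^p$ then keeps them equal. Both models constructed in Appendix~C are therefore homoskedastic. \qed

\end{document}
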